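\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{gameruleset}{Ruleset}

\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Np}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nim}{\mathrm{Nim}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\begin{center}
{\bf TWO REALIZATIONS SUFFICE: DEMI-QUANTUM NIM WITH HEAP SIZES IN BINARY NOTATION IS EXPTIME-COMPLETE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 20pt

\centerline{\bf Abstract}
\noindent
In this paper, we determine the complexity of {\sc Demi-Quantum Nim}, the game in which ordinary {\sc Nim} moves are applied to a superposition of {\sc Nim} positions. Burke, Ferland, and Teng showed that its Boolean case, {\sc Transverse Wave}, is PSPACE-complete when the number of realizations is unbounded. They asked whether reachable positions with two realizations can be solved in polynomial time. We prove that, with heap sizes written in binary and the number of heaps part of the input, the game is EXPTIME-complete already for two realizations. This holds even for positions reachable by quantum moves from a classical start. Thus one realization is solved by a nim-sum, while two provably admit no polynomial-time algorithm. The proof turns the carries of binary addition into rules that forbid positions. As a consequence, {\sc Demographic Influence} with thresholds written in binary is EXPTIME-complete, even on a network of two cliques.

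\section{The Game Dynamics of Two Superposed {\sc Nim} Positions}

Bouton's solution of {\sc Nim} \cite{Bouton} is the model of what it means to solve a game. A play may last exponentially long in the number of digits that describe the heaps, yet one exclusive-or names the winner. It is natural to ask how much can be added to {\sc Nim} before every solution of this kind becomes impossible. We show that it is enough to add a second {\sc Nim} position and let each move act on both.

\subsection{Superpositions, Large Heaps, and Computational Complexity}

Dorbec and Mhalla \cite{DM} gave a general framework for playing combinatorial games in superposition. Burke, Ferland, and Teng \cite{BFTquantum,BFTfun} studied its complexity. In \cite{BFTquantum} they introduced \emph{demi-quantum} games, which start from a superposition but allow only classical moves. They showed that {\sc Demi-Quantum Nim} with heaps of size at most one is isomorphic both to their grid game {\sc Transverse Wave} and to Schaefer's {\sc Avoid True} \cite{SchaeferGames}, and so is PSPACE-complete \cite{BFTquantum,BFTwave}. We know of no stronger lower bound for {\sc Demi-Quantum Nim} in the literature.

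That reduction spends one realization on each clause of a formula, which leaves open how much superposition is needed for hardness. In \cite[Section 8.3.2]{BFTquantum}, the same authors put forward NP-hardness for a constant number of realizations. Their Open Question 8.6 asks whether reachable positions with two realizations are solvable in polynomial time, and whether reachable positions with constantly many can be NP-hard.

Heaps of size one cannot give such hardness. With $s$ realizations there are only $2^s$ kinds of Boolean heap, so a game on $n$ heaps has at most $(n+1)^{2^s}$ essentially different positions. We use very large heaps, and then even membership in PSPACE is in doubt, as Burke and George observed for {\sc Neighboring Nim} \cite{BG}. Provable intractability is known for some other heap games. Building on Larsson and W\"astlund \cite{LW}, Gurvich and Vyalyi \cite{GV} constructed a vector subtraction game that requires exponential time. There a machine is encoded in the list of permitted moves, which may change many heaps at once and may add pebbles. In our game, the moves are those of {\sc Nim}.

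\subsection{One Move, Two Realizations}

All games in this paper are finite, impartial, and played under the normal convention. A $\Pp$-position is a loss for the player about to move, and an $\Np$-position is a win.

\begin{gameruleset}[{\sc Demi-Quantum Nim} \cite{BFTquantum,BFTwave}]
A position is a matrix of nonnegative integers. Its rows are called realizations and its columns are called heaps. A move names a heap and an amount $q\geq 1$ that at least one realization has in that heap. The realizations with fewer than $q$ pebbles there collapse and are deleted. Each of the others loses $q$ pebbles from that heap.
\end{gameruleset}

For example, consider
\begin{equation}\label{eq:example}
\begin{pmatrix}1&4&2&0\\ 2&4&0&3\end{pmatrix}.
\end{equation}
Taking one pebble from the first heap keeps both realizations. Taking two collapses the first and leaves the {\sc Nim} position $(0,4,0,3)$. Each row of (\ref{eq:example}) is an $\Np$-position of {\sc Nim}, but we will see that together they form a $\Pp$-position.

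\begin{theorem}[Intractability of Two Realizations]\label{thm:main}
Let heap sizes be written in binary, and let the number of heaps be part of the input. Deciding the outcome of a {\sc Demi-Quantum Nim} position is EXPTIME-complete under polynomial-time many-one reductions, even for positions with exactly two realizations.
\end{theorem}

By the time hierarchy theorem, this problem is not in P. No unproved assumption is needed. Section \ref{sec:consequences} extends the result to reachable positions, which answers both parts of Open Question 8.6.

The proof passes through versions of {\sc Nim} in which some positions are illegal. We begin with a circuit that decides legality from all the digits of all the heaps. In Section \ref{sec:gated}, we arrange that the circuit learns only one comparison about each heap. In Section \ref{sec:carry}, we replace the circuit by a single test on binary carries, and show that two realizations can enforce this test.

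\subsection{{\sc Nim} with Illegal Positions}

Deleting positions from {\sc Nim} is a familiar operation; see, for example, \cite{GFL,OS}. We write $\oplus$ for the nim-sum and $|y|$ for the sum of the coordinates of $y$. Vectors are compared and rounded coordinatewise. Bits are numbered from $0$, starting with the least significant.

\begin{gameruleset}[{\sc Restricted Nim}]
For a finite set $A\subseteq\N^n$ of legal positions, a move in $\Nim[A]$ lowers one coordinate and must end in $A$.
\end{gameruleset}

Let $\Pp(A)\subseteq A$ be the set of $\Pp$-positions and $g_A$ the Grundy function. Since $y$ has at most $|y|$ options, $g_A(y)\leq |y|$. We use the Sprague--Grundy theorem \cite{Sprague,Grundy}: the Grundy value of a disjunctive sum is the nim-sum of the values of its parts.

An \emph{instance} consists of a description of $A$ and a start $m\in\N^n$. It is \emph{positive} if $m\in\Pp(A)$. In particular, an instance with an illegal start is not positive. Two instances are \emph{equivalent} if both or neither are positive. Only the positions $y\leq m$ matter, so we specify legality only for those.

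Our first lemma says that a position with a winning way out may as well be illegal.

\begin{lemma}[Exits]\label{lem:exits}
Suppose a game has positions $G_y$, for $y\in A$, where the options of $G_y$ are the $G_{y'}$ with $y'$ an option of $y$ in $\Nim[A]$, together with some others, called exits. Let $A'$ be the set of $y\in A$ for which no exit is a $\Pp$-position. Then $G_y$ is a $\Pp$-position if and only if $y\in\Pp(A')$.
\end{lemma}

\begin{proof}
Use induction on $|y|$. If $y\notin A'$, then $G_y$ has a winning exit. If $y\in A'$, then $G_y$ is a $\Pp$-position exactly when no option of $y$ lies in $\Pp(A')$.
\end{proof}

The next lemma is our main tool. A group of very large heaps plays a coarse game of its own, and the outcome of that game decides legality for the smaller heaps.

\begin{lemma}[Two Scales]\label{lem:scales}
Let $R>|m|$ be a power of two, and let $B$ be a finite set of pairs $(y,U)$ with $y\leq m$ and $U\in\N^k$. Put
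\[
A=\{(y,u): (y,\lfloor u/R\rfloor)\in B\},\quad
B_y=\{U:(y,U)\in B\},\quad
A_U=\{y: U\in\Pp(B_y)\}.
\]
Then $(y,RU)\in\Pp(A)$ if and only if $y\in\Pp(A_U)$.
\end{lemma}

\begin{proof}
Let $Q$ be the set of $(y,u)$ for which, with $U=\lfloor u/R\rfloor$,
\[
y\in A_U\quad\text{and}\quad g_{A_U}(y)=\bigoplus_{i=1}^k (u_i\bmod R).
\]
Then $Q\subseteq A$, and it suffices to show that $Q=\Pp(A)$.

Fix $U$. The positions with $y\in A_U$ and $\lfloor u/R\rfloor=U$, with the moves among them, form the disjunctive sum of $\Nim[A_U]$ and the heaps $u_i\bmod R$. The members of $Q$ among them are the $\Pp$-positions of this sum. So no move joins two members of $Q$ with the same $U$. A move joining members of $Q$ with different $U$ would keep $y$ fixed and join two members of $\Pp(B_y)$, which is also impossible.

Now let $(y,u)\in A\setminus Q$. If $y\in A_U$, the sum above provides a move into $Q$. Otherwise $U$ is an $\Np$-position of $\Nim[B_y]$, so lowering some coordinate $i$ gives $U'\in\Pp(B_y)$. Let
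\[
\rho=g_{A_{U'}}(y)\oplus\bigoplus_{j\neq i}(u_j\bmod R).
\]
Since $g_{A_{U'}}(y)\leq|m|<R$, we have $\rho<R$. Lowering $u_i$ to $RU'_i+\rho$ is therefore a move into $Q$.
\end{proof}

We call $\lfloor u_i/R\rfloor$ the \emph{coarse size} of a heap and $\Nim[B_y]$ the \emph{coarse game}.

\begin{corollary}[Mirrors]\label{cor:mirror}
Let $R>|m|$ be a power of two. Add two heaps of size $kR$ to the heaps $y\leq m$. Suppose that legality depends only on $y$ and on the coarse size of the first new heap. We call the second one its mirror. Then the instance with start $(m,kR,kR)$ is positive if and only if $m\in\Pp(A')$, where $A'$ is the set of $y$ that are legal with every coarse size $0,\dots,k$.
\end{corollary}

\begin{proof}
The coarse game is the sum of a {\sc Nim} heap of size $k$ and a one-heap game. If $k$ is legal in the latter, its Grundy value is the number of legal sizes below $k$. Hence $(k,k)\in\Pp(B_y)$ exactly when all of $0,\dots,k$ are legal. Apply Lemma \ref{lem:scales}.
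\end{proof}

A heap is \emph{touched} if it is smaller than it was at the start. A \emph{switch} is a heap of positive initial size that affects legality at most through its \emph{touch bit}, which records whether it is touched. A touched switch can still be played as an ordinary heap.

To \emph{add $t$ universal switches} to heaps with start $m$, choose the least power of two $R>|m|$, and add switches of sizes $R,4R,\dots,4^{t-1}R$, each with a mirror of the same size.

\begin{corollary}[Universal Switches]\label{cor:forall}
Add $t$ universal switches with touch bits $w\in\{0,1\}^t$, and let a predicate $F(y,w)$ decide legality. The resulting instance is equivalent to the one with start $m$ in which $y$ is legal exactly when $F(y,w)$ holds for all $w$.
\end{corollary}

\begin{proof}
Each new switch is larger than the total size of the original heaps and all earlier pairs. Apply Corollary \ref{cor:mirror} with $k=1$ to each pair in turn, from the largest to the smallest.
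\end{proof}

\section{Connection to a Circuit-Controlled Game}\label{sec:gated}

In this section, a Boolean circuit referees a game of {\sc Nim}. We show that the game stays EXPTIME-hard even when the referee sees very little.

\begin{gameruleset}[{\sc Gated Nim}]
The heaps are registers $x_1,\dots,x_d<N$ and some switches. An instance also specifies a view $f:\{0,\dots,N-1\}\to\{0,\dots,2^\lambda-1\}$ and a Boolean circuit $C$, the gate. A position with touch bits $z$ is legal when $C(f(x_1),\dots,f(x_d),z)=1$. We use three kinds of view:
\begin{itemize}
\item the full view $f(x)=x$, where $N=2^\lambda$;
\item an offset view $f(x)=x\oplus(x+e)$, for a given $e\geq1$;
\item a threshold view, where $f(x)=1$ if $x\geq\theta$ and $f(x)=0$ otherwise, for a given $\theta\geq1$.
\end{itemize}
The initial sizes and the numbers $N,e,\theta$ are written in binary.
\end{gameruleset}

\subsection{Intractability with the Full View}

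We start by drawing the configuration graph of an alternating machine inside a {\sc Nim} board, using the standard device of subdividing arcs.

\begin{proposition}[Full View]\label{prop:full}
Recognizing positive instances of {\sc Gated Nim} with the full view is EXPTIME-hard.
\end{proposition}

\begin{proof}
Let $L$ be in EXPTIME. Alternating polynomial space equals EXPTIME \cite{CKS}, so a one-tape alternating machine decides the complement of $L$ in polynomial space. With the usual normalizations, it starts in an existential state, alternates strictly between existential and universal states, and halts on every branch within $2^\tau$ steps, where $\tau$ is polynomial in the input length. A halting configuration rejects if it is existential and accepts if it is universal.

Encode each pair $(t,\alpha)$, consisting of a clock value $0\leq t\leq2^\tau$ and a configuration, as a $\lambda$-bit integer with $t$ in the leading bits. For $t\geq1$, draw an arc from $(t,\alpha)$ to $(t-1,\alpha')$ whenever $\alpha'$ is a successor of $\alpha$. Integers that encode no pair are isolated vertices. Every arc $u\to v$ has $u>v$. All in-degrees and out-degrees are at most a constant $D\geq1$, and neighbors can be listed in polynomial time. In the game of moving a token along arcs, the vertex $v_0=(2^\tau,\text{initial configuration})$ is a $\Pp$-position exactly when the input is in $L$.

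We use $d=2D+1$ registers and no switches. Represent a vertex $v$ by the point $(v,\dots,v)$. Suppose that $u\to v$ is the $i$th arc out of $u$ and the $j$th arc into $v$. Represent it by the path from $(u,\dots,u)$ to $(v,\dots,v)$ that changes one coordinate at a time from $u$ to $v$. The path changes coordinate $i$ first, coordinate $D+j$ last, and the others in increasing order. Call $i$ and $D+j$ the \emph{ports} of the arc at $u$ and at $v$. Distinct arcs at a vertex have distinct ports there. The legal positions are the vertex points and the points on these paths. Legality can be tested in polynomial time, which gives the gate.

We claim that two legal points differing in exactly one coordinate are consecutive on a path. This is clear if they lie on a common path. If one is the point of a vertex $v$, then the other has $d-1$ coordinates equal to $v$, so it lies on the path of an arc at $v$ and we are in the previous case. It remains to exclude interior points of two different paths. The two arcs share at most one endpoint $v$, so the $d-1$ common coordinates must all equal $v$. The remaining coordinate is then the port of both arcs at $v$, a contradiction.

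Since $u>v$ on every arc, {\sc Nim} moves traverse each path in the forward direction only. The game is thus the token game with each arc replaced by a directed path of odd length $d$. The first interior point of the path for $u\to v$ is an even number of forced moves from $v$, so it has the same outcome as $v$. By induction, all vertices keep their outcomes. Take $(v_0,\dots,v_0)$ as the start.
\end{proof}

\subsection{Reading a Heap Through a Superposition}

To weaken the view, we let the players guess what the gate used to see, and we check the guess by simulating a superposition. The simulated superposition has more than two realizations. This is harmless, because it exists only in the rules enforced by the gate.

\begin{lemma}[Guards]\label{lem:guards}
Let $R\geq2$ be a power of two. Consider a {\sc Demi-Quantum Nim} position whose entries are all less than $R$. Suppose that each realization has a guard, that is, an entry $R-1$ in a column whose other entries are $0$. The position is a $\Pp$-position if and only if every realization has nim-sum zero.
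\end{lemma}

\begin{proof}
If a realization has nim-sum $s\neq0$, lower its guard to $(R-1)\oplus s$. This collapses the other realizations and leaves a {\sc Nim} position of nim-sum zero, so it wins.

If all nim-sums are zero, every move leaves each survivor with a nonzero nim-sum. With one survivor, the result is an $\Np$-position of {\sc Nim}. With several, no guard was played, and the first paragraph applies.
\end{proof}

In the next lemma, each register is extended downward by $\beta$ new sizes, its \emph{basement}. Making $e$ of these sizes legal turns a heap that behaves like $x$ into one that behaves like $x+e$.

\begin{lemma}[Change of View]\label{lem:view}
Consider a {\sc Gated Nim} instance with view $f$ on $\{0,\dots,N-1\}$. Suppose we have an integer $\beta\geq1$, a view $f'$ on $\{0,\dots,\beta+N-1\}$, and, for each $v<2^\lambda$, a $\mu$-bit integer $c(v)$ and a set $O(v)\subseteq\{0,\dots,\beta-1\}$, such that:
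\begin{enumerate}
\item[(i)] for all $x<N$ and $v<2^\lambda$, we have $f(x)=v$ if and only if $x\oplus(x+|O(v)|)=c(v)$;
\item[(ii)] given circuits compute $c(v)$ from $v$, and decide from $v$ and $f'(X)$ whether $X\geq\beta$ and whether $X\in O(v)$.
\end{enumerate}
Then an equivalent instance with view $f'$ can be constructed in time polynomial in the sizes of the instance, the circuits, and the binary descriptions of $\beta$ and $f'$.
\end{lemma}

\begin{proof}
\emph{The heaps.} Replace each register $x_j$ by $X_j=\beta+x_j$, and keep the old switches. Add $d\lambda+1$ universal switches. The first $d\lambda$ touch bits spell \emph{guesses} $v_1,\dots,v_d<2^\lambda$, and the last is a parity bit. Let $R$ be the least power of two greater than $\beta+N$, $2^\mu$, and every heap so far. Add the following switches:
\begin{itemize}
\item a \emph{probe} of size $R$;
\item \emph{guards} $0,1,\dots,d$, each of size $R-1$;
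\item for $1\leq j\leq d$ and $0\leq t<\mu$, a \emph{weight} $(j,t)$ of size $2^t$.
\end{itemize}

\emph{The gate.} The \emph{control word} consists of the touch bits $z$ of the old switches, the guesses, and the parity bit. It does not include the new mirrors. Call it an \emph{accusation} if it has an even number of ones and $C(v_1,\dots,v_d,z)=0$. For $0\leq j\leq d$, a position \emph{fits $j$} if:
\begin{itemize}
\item no guard other than guard $j$ is touched;
\item every touched weight has the form $(j,t)$, where bit $t$ of $c(v_j)$ is $1$ (so none is touched if $j=0$);
\item for every $i$ with $X_i<\beta$, we have $i=j$ and $X_i\in O(v_i)$.
\end{itemize}
While the probe is untouched, a position is legal exactly when all guards and weights are untouched and all $X_i\geq\beta$. Once the probe is touched, a position is legal exactly when its control word is an accusation and it fits some $j$. By (ii), this is a gate of polynomial size for the view $f'$. All heap sizes have polynomially many bits.

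\emph{After the probe is touched.} Suppose that a legal move has just lowered the probe from $R$ to $h$. Write $x_i=X_i-\beta\geq0$ for the current sizes. The control word can never change again, since a move changes at most one of its bits and that would spoil its parity. So its untouched switches are out of play. Its touched switches, the new mirrors, and the probe can all be lowered freely. Call these the \emph{common heaps}.

We claim that the rest of the game is {\sc Demi-Quantum Nim} with realizations $0,\dots,d$. Each realization contains the common heaps. Realization $0$ also has the heaps $x_1,\dots,x_d$ and guard $0$. Realization $j\geq1$ also has the heaps $x_i$ for $i\neq j$, the heap $x_j+|O(v_j)|$, guard $j$, and those weights $(j,t)$ for which bit $t$ of $c(v_j)$ is $1$. All other entries are zero.

To see this, list in decreasing order the sizes that register $j$ can still take: first $X_j,\dots,\beta$, and then the elements of $O(v_j)$. Regard each step down the list as the removal of one pebble. A later position then fits $j$ exactly when the amounts removed from the heaps are all available in realization $j$, that is, when realization $j$ has not collapsed. This proves the claim.

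Let $s_j$ be the nim-sum of realization $j$. For $j\geq1$,
\[
s_j=s_0\oplus x_j\oplus(x_j+|O(v_j)|)\oplus c(v_j).
\]
Exactly one choice of $h<R$ makes $s_0=0$. By Lemma \ref{lem:guards} and (i), there is a winning move on the untouched probe if and only if
\begin{equation}\label{eq:accuse}
\text{the control word is an accusation, and } f(x_j)=v_j \text{ for all } j.
\end{equation}

\emph{Before the probe is touched.} Here the legal moves are the {\sc Nim} moves on the $x_j$, the old switches, the universal switches, and their mirrors, together with any legal moves on the probe. Treat the probe moves as exits. By Lemma \ref{lem:exits}, we may discard the probe, guards, and weights, and declare a position illegal exactly when (\ref{eq:accuse}) holds.

By Corollary \ref{cor:forall}, we may then discard the universal switches and their mirrors. A position of the old heaps becomes illegal exactly when (\ref{eq:accuse}) holds for some guesses and some parity bit. The guesses must be $v_j=f(x_j)$, and the parity bit can always be chosen to make the number of ones even. So this happens exactly when $C(f(x_1),\dots,f(x_d),z)=0$, and we have recovered the original instance.
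\end{proof}

\begin{theorem}[One Comparison per Heap]\label{thm:threshold}
Recognizing positive instances of {\sc Gated Nim} with a threshold view is EXPTIME-hard.
\end{theorem}

\begin{proof}
We start from Proposition \ref{prop:full} and apply Lemma \ref{lem:view} twice.

\emph{From the full view to an offset view.} Let $N=2^\lambda$ and $M=2N$. Take $\beta=M-1$ and
\[
f'(X)=X\oplus(X+M+1),\qquad 0\leq X<\beta+N<2M.
\]
If $X\geq\beta$, then $X+M+1\geq2M$, so $f'(X)\geq2M$. If $X<\beta$, let $2^i$ be the largest power of two dividing $X+1$, and call $i$ the \emph{type} of $X$. Then $0\leq i\leq\lambda$ and
\[
f'(X)=M+2^{i+1}-1<2M.
\]
Thus $f'$ recognizes the basement and reveals the type of each basement size.

Exactly $2^{\lambda-i}$ basement sizes have type $i$. For $v<N$, let $O(v)$ contain the sizes of type $i$ exactly when bit $\lambda-i$ of $M-1-2v$ is $1$. Then $|O(v)|=M-1-2v$. Set $c(v)=M-1$. Condition (ii) is clear. For $x<N$ we have $x\oplus(M-1)=M-1-x$, so
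\[
x\oplus(x+M-1-2v)=M-1\iff x+M-1-2v=M-1-x\iff x=v.
\]
This is condition (i).

\emph{From an offset view to a threshold view.} For $f(x)=x\oplus(x+e)$, take $\beta=e$, $O(v)=\{0,\dots,e-1\}$, and $c(v)=v$. Let $f'$ be the threshold view with $\theta=e$. Both conditions are immediate.
\end{proof}

\section{The Carry Structures Underlying {\sc Demi-Quantum Nim}}\label{sec:carry}

As long as two realizations both survive, the difference between them stays fixed. If they are $y$ and $y+e$, then the exclusive-or of their nim-sums varies only through the carries in the additions $y_j+e_j$. In this section, we show that these carries can do the work of the whole gate.

\subsection{A Logical Form of the Gate: {\sc Triple Nim}}

We first replace the circuit with Schaefer's one-in-three constraints \cite{SchaeferSat}.

\begin{gameruleset}[{\sc Triple Nim}]
Some heaps are marked. Each marked heap $j$ has a threshold $\theta_j\geq1$ and a bit $z_j$, which is $1$ exactly when $y_j\geq\theta_j$. An instance lists triples of distinct marked heaps, and every marked heap occurs in an odd number of triples. A position is illegal exactly when $z_i+z_j+z_k=1$ for every listed triple $\{i,j,k\}$.
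\end{gameruleset}

\begin{proposition}[Intractability of {\sc Triple Nim}]\label{prop:triple}
With sizes and thresholds in binary, recognizing positive instances of {\sc Triple Nim} is EXPTIME-hard.
\end{proposition}

\begin{proof}
Take an instance from Theorem \ref{thm:threshold} and mark all its heaps. Give each register the threshold of the view, and give each switch its initial size as threshold. The gate is then a circuit $C(z)$, which we build from NOT and AND gates. We write equations in $z$ and fresh $0/1$ variables that are solvable exactly when $C(z)=0$.
\begin{itemize}
\item The equations $\mathsf t+\mathsf f+\mathsf f'=\mathsf t+\mathsf f+\mathsf f''=\mathsf t+\mathsf f'+\mathsf f''=1$ force $\mathsf t=1$ and $\mathsf f=0$.
\item The equation $x+\bar x+\mathsf f=1$ defines the negation $\bar x$ of $x$.
\item The equations $\bar x+w+a=\bar y+w+b=a+b+c=1$ are solvable in fresh $a,b,c$ exactly when $w=x\wedge y$.
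\item The equation $\mathsf t+\mathsf f+o=1$ forces the output $o$ to be $0$.
\end{itemize}
For each variable $x$ that occurs an even number of times, possibly zero, add $x+a+b=1$ with fresh $a,b$. This preserves solvability and makes every number of occurrences odd.

Now add a universal switch for each fresh variable. Mark it, with its initial size as threshold, and leave its mirror unmarked. The equations define an instance of {\sc Triple Nim}. By Corollary \ref{cor:forall}, it is equivalent to the game on the old heaps in which a position is legal when no choice of the fresh variables solves the equations. That is the condition $C(z)=1$.
\end{proof}

\subsection{{\sc Triple Nim} in {\sc Carry Nim}}

Define the \emph{carry word}
\[
\kappa(y,e)=y\oplus e\oplus(y+e).
\]
Bit $t$ of $\kappa(y,e)$ is the carry into position $t$ when $y$ and $e$ are added.

\begin{gameruleset}[{\sc Carry Nim}]
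An instance gives each heap an offset $e_j\geq0$, and specifies an integer $c\geq0$ and a power of two $2^\ell$. All these numbers and the start are written in binary. A position $y$ is illegal exactly when
\[
\delta(y):=c\oplus\bigoplus_j\kappa(y_j,e_j)<2^\ell.
\]
\end{gameruleset}

It helps to record where the runs of ones in a carry word begin and end, as in a Gray code. Call the integers $t\geq\ell$ \emph{levels}, and let
\[
\partial x=\{t\geq\ell:\text{ bits $t$ and $t+1$ of $x$ differ}\}.
\]
Then $\partial(x\oplus x')=\partial x\sd\partial x'$, where $\sd$ is symmetric difference. Also, $x<2^\ell$ if and only if $\partial x=\emptyset$. We need three computations.

\begin{enumerate}
\item[(a)] Let $y<2^\ell$, $1\leq\theta\leq2^\ell$, and $q>\ell$. Then $\partial\kappa(y,2^q-\theta)$ is $\{q\}$ if $y\geq\theta$, and is empty otherwise. Indeed, the offset has ones in positions $\ell,\dots,q-1$. A carry enters position $\ell$ exactly when $y\geq\theta$, and it then runs to position $q$.

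\item[(b)] Let $\ell\leq p<q$ and $u\leq2^p$. Then $\partial\kappa(u,2^q-2^p)$ is $\{p,q\}$ if $u=2^p$, and is empty otherwise. In the first case, carries enter positions $p+1,\dots,q$. In the second there are none.

\item[(c)] Let $p\geq\ell$ and $u\leq3\cdot2^p$. For $\lfloor u/2^p\rfloor=0,1,2,3$, the word $\kappa(u,2^p)$ is $2^p$ times $0,2,0,6$, respectively. Hence $\{p\}\sd\partial\kappa(u,2^p)$ is $\{p\}$, $\{p+1\}$, $\{p\}$, $\{p+2\}$, respectively.
\end{enumerate}

We use (a) to read a bit $z_j$ and (c) to choose one member of a triple. The remaining task is to copy $z_j$ to all its triples. We do this with a group of heaps of kind (b), whose coarse game changes outcome when its last position is made illegal, just as in mis\`ere {\sc Nim}.

\begin{theorem}[Intractability of {\sc Carry Nim}]\label{thm:carry}
Recognizing positive instances of {\sc Carry Nim} is EXPTIME-hard.
\end{theorem}

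\begin{proof}
Take a {\sc Triple Nim} instance with start $m$, marked heaps $1,\dots,n$, and $r$ triples. Choose the least $\ell$ such that $2^\ell$ exceeds $|m|$ and all thresholds. Let $\gamma=\lceil\log_2(r+7)\rceil\geq3$, and put
\[
p_i=\ell+(i-1)\gamma\quad(1\leq i\leq n+r),\qquad
q_j=\ell+(n+r)\gamma+j\quad(1\leq j\leq n).
\]
Number the triples $n+1,\dots,n+r$. Triple $i$ owns the \emph{block} $\{p_i,p_i+1,p_i+2\}$, and assigns one of these levels to each of its three members. Let $D_j$ consist of $q_j$ and the levels assigned to heap $j$. The sets $D_j$ are disjoint, each has positive even size, and each meets every block at most once.

\emph{The instance.} Keep the original heaps. Give marked heap $j$ the offset $2^{q_j}-\theta_j$, and give unmarked heaps the offset $0$. Add $n+r$ gadgets.
\begin{itemize}
\item For $j\leq n$, gadget $j$ has one heap for each $q\in D_j$, of size $2^{p_j}$ and offset $2^q-2^{p_j}$.
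\item For $i>n$, gadget $i$ has a heap of size $3\cdot2^{p_i}$ and offset $2^{p_i}$, and a mirror of the same size and offset $0$.
\end{itemize}
Let $c=\bigoplus_{i>n}(2^{p_i+1}-1)$, so that $\partial c=\{p_{n+1},\dots,p_{n+r}\}$. All these numbers have polynomially many bits.

Gadget $i$ has total size at most $(r+6)2^{p_i}$. Since $2^\gamma\geq r+7$, induction shows that the original heaps and gadgets $1,\dots,i-1$ have total size less than $2^{p_i}$. So Lemma \ref{lem:scales} applies to gadget $i$, with $R=2^{p_i}$, once the later gadgets have been removed.

By (a), (b), and (c), the set $\partial\delta$ is the symmetric difference of the following \emph{contributions}.
\begin{itemize}
\item The original heaps contribute $\{q_j:z_j=1\}$.
\item For $j\leq n$, let $U\subseteq D_j$ index the untouched heaps of gadget $j$. The gadget contributes $U$ if $|U|$ is even, and $U\cup\{p_j\}$ if $|U|$ is odd.
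\item For $i>n$, gadget $i$ and its term in $c$ together contribute a single level of block $i$. This level is determined by the coarse size of the first heap, and all three levels occur.
\end{itemize}

\emph{Removing the gadgets.} For $n\leq i\leq n+r$, let $\W_i$ be the family of sets consisting of exactly one level from each of the blocks $i+1,\dots,n+r$. In particular, $\W_{n+r}=\{\emptyset\}$. Write $D_I=\bigcup_{j\in I}D_j$, and for $0\leq i<n$ put
\[
\W_i=\{T\sd D_I: T\in\W_n,\ I\subseteq\{i+1,\dots,n\}\}.
\]
This formula also holds for $i=n$. Let $\Gamma_i$ be the instance on the original heaps and gadgets $1,\dots,i$ in which a position is illegal exactly when the symmetric difference of their contributions lies in $\W_i$. Our {\sc Carry Nim} instance is $\Gamma_{n+r}$.

We show that $\Gamma_i$ is equivalent to $\Gamma_{i-1}$. Fix a position of the heaps of $\Gamma_{i-1}$, and let $S$ be the symmetric difference of their contributions.

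Suppose first that $i>n$. By Corollary \ref{cor:mirror}, we may remove gadget $i$ and declare the position illegal exactly when $S\sd\{t\}\in\W_i$ for some $t$ in block $i$. This is the condition $S\in\W_{i-1}$.

Now suppose that $i\leq n$. The coarse game of gadget $i$ starts at $U=D_i$, and a move deletes one element of $U$. Neither $S$ nor any member of $\W_i$ contains $p_i$. Hence every set $U$ of odd size is legal. A set of even size is illegal exactly when $S\sd U\in\W_i$.

At most one $U$ is illegal. Indeed, if both $U$ and $U'$ are, then
\[
U\sd U'=T\sd T'\sd D_I
\]
for some $T,T'\in\W_n$ and $I\subseteq\{i+1,\dots,n\}$. The left side lies in $D_i$, so it contains no $q_j$ with $j>i$. Thus $I=\emptyset$. The set $T\sd T'$ lies in the union of the blocks and meets each block in zero or two levels, while $D_i$ meets each block at most once. Therefore $U=U'$.

This leaves three cases for the coarse game.
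\begin{enumerate}
\item If $D_i$ is illegal, it is not a $\Pp$-position.
\item If $\emptyset$ is illegal, the singletons are terminal and the $\Pp$-positions are the sets of odd size. Again $D_i$ is not a $\Pp$-position.
\item Otherwise, the $\Pp$-positions are the legal sets of even size, including $D_i$. No move joins two of them. A singleton can move to $\emptyset$, and a larger odd set has at least three one-element deletions, of which at most one is illegal.
\end{enumerate}
By Lemma \ref{lem:scales}, we may remove gadget $i$ and declare the position illegal exactly when $S\in\W_i$ or $S\sd D_i\in\W_i$. This is the condition $S\in\W_{i-1}$.

Finally, a position of $\Gamma_0$ is illegal when $\{q_j:z_j=1\}=T\sd D_I$ for some $T\in\W_n$ and some $I$. The levels $q_j$ force $I=\{j:z_j=1\}$. A suitable $T$ then exists exactly when $D_I$ meets every block once, that is, when each triple has exactly one member with $z_j=1$. So $\Gamma_0$ is the given instance of {\sc Triple Nim}, and Proposition \ref{prop:triple} completes the proof.
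\end{proof}

\subsection{{\sc Carry Nim} in Two Realizations}

The last reduction needs only four extra heaps.

\begin{proposition}[Two Realizations Enforce the Carry Test]\label{prop:two}
Consider a {\sc Carry Nim} instance with start $m\in\N^n$. Let $R$ be a power of two greater than $2^\ell$, $c$, and every $m_j+e_j$. Put
\[
T=R-2^\ell,\qquad c'=c\oplus T\oplus(R-1)\oplus\bigoplus_j e_j,
\]
and, for $y\leq m$ and $0\leq h\leq R$, define the {\sc Demi-Quantum Nim} position
\[
G(y,h)=\begin{pmatrix}
y_1&\cdots&y_n&h&T&0&0\\
y_1+e_1&\cdots&y_n+e_n&h&0&R-1&c'
\end{pmatrix}.
\]
Then $G(m,R)$ is a $\Pp$-position if and only if the instance is positive.
\end{proposition}

\begin{proof}
The moves that keep both realizations are exactly those that lower $h$ or some $y_j$ to a nonnegative value. The second realization collapses exactly when the heap $T$ is played.

First let $h<R$, and let $s_1,s_2<R$ be the nim-sums of the two rows. We claim that
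\begin{equation}\label{eq:lower}
G(y,h)\text{ is a $\Pp$-position}\iff s_2=0\text{ and }s_1<2^\ell.
\end{equation}
If $s_2\neq0$, lowering the heap $R-1$ to $(R-1)\oplus s_2$ leaves only the second row, with nim-sum zero. If $s_1\geq2^\ell$, the leading bit of $s_1$ is a bit of $T$. Lowering $T$ to $T\oplus s_1$ then leaves only the first row, with nim-sum zero. Both moves win.

Conversely, suppose that $s_2=0$ and $s_1<2^\ell$. A move that keeps the second row makes its nim-sum nonzero. The result is an $\Np$-position, by Bouton's theorem if that row is alone and by the previous paragraph if it is not. Any other move lowers $T$. As $T$ is a multiple of $2^\ell$, this changes a bit in a position at least $\ell$, and leaves the first row alone with a nonzero nim-sum. This proves (\ref{eq:lower}).

By the choice of $c'$, we have $s_1\oplus s_2=\delta(y)$. Exactly one $h<R$ makes $s_2=0$. Hence some $G(y,h)$ with $h<R$ is a $\Pp$-position if and only if $\delta(y)<2^\ell$.

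Now apply Lemma \ref{lem:exits} to the positions $G(y,R)$ with $y\leq m$. The exits are the moves on $h$ and the moves that collapse a realization. A collapse leaves a {\sc Nim} position with one heap of size $R$ and all others smaller, which is an $\Np$-position. So $G(y,R)$ has a winning exit exactly when $\delta(y)<2^\ell$, that is, when $y$ is illegal in {\sc Carry Nim}.
\end{proof}

For example, take one heap with $m=e=1$, and let $c=0$, $\ell=1$, and $R=4$. The only legal position is $y=1$, so the instance is positive. Apart from an empty last column, $G(1,4)$ is the matrix (\ref{eq:example}).

\begin{proof}[Proof of Theorem \ref{thm:main}]
Hardness for two realizations follows from Theorem \ref{thm:carry} and Proposition \ref{prop:two}, with the least admissible $R$.

For membership, allow any number of realizations, and let $M_j$ be the largest entry in column $j$. Every later position is determined by the total amount removed from each heap. There are at most $\prod_j(M_j+1)$ possibilities, which is at most exponential in the input length. Backward induction evaluates them all in exponential time.
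\end{proof}

\section{Connection to Quantum Moves and Social Influence}\label{sec:consequences}

\subsection{Reaching the Hard Positions from a Classical Start}

In {\sc Quantum Nim} \cite{DM,BFTquantum}, a \emph{2-wide quantum move} is a pair $\langle\sigma\mid\sigma'\rangle$ of distinct classical moves, each legal in some realization. The new realizations are all the results of applying $\sigma$ or $\sigma'$ to a realization in which it is legal. A superposition is \emph{reachable} if some sequence of classical and quantum moves produces it from a single {\sc Nim} position. We show that this restriction costs only two empty heaps.

\begin{proposition}[Reachability]\label{prop:reach}
For any distinct $a,b\in\N^n$, the superposition of $(a,0,0)$ and $(b,0,0)$ is reachable by $2n+1$ quantum moves, each 2-wide. The start and the moves can be computed in polynomial time.
\end{proposition}

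\begin{proof}
Write $[j,q]$ for taking $q$ pebbles from heap $j$. Let $m_k=a_k+b_k+1$, and start from $(m,n,n)$. The move $\langle[n+2,n]\mid[n+1,n]\rangle$ produces $A=(m,n,0)$ and $B=(m,0,n)$. Then, for $k=1,\dots,n$, play
\[
\langle[k,b_k+1]\mid[n+2,1]\rangle\quad\text{followed by}\quad\langle[n+1,1]\mid[k,a_k+1]\rangle.
\]
Before round $k$, both realizations have $m_k$ pebbles in heap $k$. Their last two heaps are $(n-k+1,0)$ in $A$ and $(0,n-k+1)$ in $B$.

In $A$, the first move can only lower heap $k$ to $a_k$, and the second can then only take a pebble from heap $n+1$. In $B$, the first move creates two realizations. The one in which heap $k$ has become $a_k$ admits neither part of the second move, so it collapses. The other has lost a pebble from heap $n+2$, and the second move lowers its heap $k$ to $b_k$. Thus two realizations remain after each round, and after round $n$ they are $(a,0,0)$ and $(b,0,0)$.
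\end{proof}

Empty heaps do not affect play, so we obtain the answer to Open Question 8.6 of \cite{BFTquantum}.

\begin{corollary}[Reachable Positions]\label{cor:reach}
With heap sizes in binary and the number of heaps part of the input, {\sc Demi-Quantum Nim} is EXPTIME-complete on reachable positions with two realizations. This holds even if a sequence of moves reaching the position is supplied.
\end{corollary}

\subsection{{\sc Demographic Influence} on Two Cliques}

\begin{gameruleset}[{\sc Demographic Influence} \cite{BFTwave}]
A position is a graph with an integer threshold at each vertex, together with a family of vertex sets called demographics. A move chooses a demographic and an amount $q\geq1$ that is at most its largest threshold, and subtracts $q$ from all its thresholds. Then, for each vertex that this subtraction took from nonnegative to negative, the thresholds of all its neighbors are set to $-1$.
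\end{gameruleset}

\begin{corollary}[Intractability of {\sc Demographic Influence}]
With thresholds in binary, {\sc Demographic Influence} is EXPTIME-complete. This holds even if the graph consists of two disjoint cliques and the demographics are disjoint pairs.
\end{corollary}

\begin{proof}
We use the embedding of \cite[Theorem 5]{BFTwave}. Each entry of a {\sc Demi-Quantum Nim} matrix becomes a vertex with that threshold, each row becomes a clique, and each column becomes a demographic. A clique turns negative exactly when its row collapses, so the two games are isomorphic. Hardness now follows from Theorem \ref{thm:main}.

For membership, all negative thresholds behave alike, and each move lowers the sum of the positive thresholds. A vertex with initial threshold $\theta\geq0$ thus has at most $\theta+2$ relevant states, and backward induction takes exponential time.
\end{proof}

Theorem 5 of \cite{BFTwave} describes {\sc Demographic Influence} as PSPACE-complete. That classification holds for thresholds in unary, where every play has polynomial length. For thresholds in binary, it would imply that PSPACE equals EXPTIME.

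\section{Conclusions and Future Work}

For heap sizes in binary, the complexity of {\sc Demi-Quantum Nim} is now known for every bound on the number of realizations. One realization is in P, and any larger bound gives EXPTIME-completeness. Our reductions run through the following rulesets:
\begin{center}
{\sc Gated Nim} (full view $\to$ offset view $\to$ threshold view)\\[2pt]
$\to$ {\sc Triple Nim} $\to$ {\sc Carry Nim}\\[2pt]
$\to$ {\sc Demi-Quantum Nim} with two realizations $\to$ {\sc Demographic Influence}.
\end{center}
Together with \cite{BFTwave}, this shows two separate sources of difficulty in the same game. {\sc Transverse Wave} stores a formula in many realizations with tiny heaps. Our positions store a computation in the digits of two realizations.

The construction uses many heaps, and heaps of exponential size. Each of these suggests a question.
\begin{itemize}
\item Is the game with two realizations intractable for some fixed number of heaps?
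\item Is it solvable in polynomial time when heap sizes are written in unary? Plays are then short, so the problem lies in PSPACE, and Lemma \ref{lem:scales} can be nested only logarithmically many times.
\end{itemize}

\end{document}
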